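\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Fut}{\overrightarrow{X}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\RS}{\mathcal{R}}

\begin{document}

\title{Why Causal States Are Shallowest:\\
A Short Way across Occam's Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The causal states of a stationary, finite-alphabet process are optimal in three
ways among states computed from the past. No rival predicts better, and a rival
that predicts futures of every finite length equally well can have neither a
smaller entropy nor a smaller forward entropy rate, or dive. This note gives a
short, self-contained proof of this theorem of Crutchfield and Shalizi, for
state sets of any cardinality. The known comparison of transition entropies,
which balances several chain-rule expansions, is replaced by one inequality
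and one equality. The same line works with any number of earlier states in the
conditioning. It therefore also covers rivals that are not Markovian, whose
dive the original calculation does not bound.
\end{abstract}

\maketitle

\section{Choosing States}

How hard was it to bring a system to its present condition? Lloyd and Pagels
\cite{LP} answered with thermodynamic depth, the entropy of the paths that
could have led there. Paths, however, run through states, and the states must
be chosen. Crutchfield and Shalizi \cite{CS} proposed the causal states of
computational mechanics \cite{CY}. Their main theorem says that (i) these
predict as well as any function of the past and that, among equally good
predictors, they have (ii) the least entropy and (iii) the least dive, the rate
at which depth accumulates.

Parts (i) and (ii) are now understood as facts about minimal sufficient
statistics \cite{SC,SS}. Wang and Dai \cite{WD} give a brief, general treatment
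of those facts, and Loomis and Crutchfield \cite{LC} extend (ii) to R\'enyi
entropies for finite models. Part (iii) has remained the laborious one. The
only proof of it that I know is that of Ref.~\cite{CS}, which returns as
Theorem~4 of Ref.~\cite{SC}. It pairs the next state with the next symbol,
expands the entropy of the pair in both orders for both sets of states, and
matches the next-symbol entropies. It then subtracts, and compares the leftover
entropies of the symbol given the transition. The outcome is a bound on the
entropy of one transition, which can exceed the dive when the rival is not
Markovian.

All of that bookkeeping can be dropped. Let the rival states $\RS$ predict the
next \emph{causal} state $\CS_0$ instead of their own successor. This task is
no harder, and they do it exactly as well as the causal states do:
\[
H[\RS_0\mid\text{earlier }\RS\text{'s}]
\;\ge\; H[\CS_0\mid\text{earlier }\RS\text{'s}]
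\;=\; H[\CS_0\mid\text{earlier }\CS\text{'s}].
\]
With no earlier states this is (ii), with one it is the transition bound, and
in the limit it is the bound on the dive.

This comparison is the contribution of the note. Its ingredients are old,
although I prove each one that concerns causal states. Treating the conditional
law of the future as the state is Knight's idea \cite{Knight}. The link between
sufficiency and equality in an information inequality is due to Kullback and
Leibler \cite{KL}, and my use of it is essentially that of
Refs.~\cite{SS,WD}. The Bayes update and the resulting Markov property are
familiar from Blackwell \cite{Blackwell} and, for causal states, from
Refs.~\cite{SC,Notes}.

Sections \ref{sec:proc}--\ref{sec:depth} fix definitions, and
Sec.~\ref{sec:snags} explains by example why they take the form they do. The
whole proof is in Sec.~\ref{sec:proof}.

\section{Processes and Entropies}
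\label{sec:proc}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet
$\mathcal A$. Its past at time $t$ is $\Past_t=\cdots X_{t-2}X_{t-1}$, and its
next $L$ symbols are $\Fut_t^L=X_t\cdots X_{t+L-1}$. Functions are measurable,
and identities between random variables hold almost surely. Write
$W\preceq V$ when $W$ is a function of $V$.

For $U$ with countably many values and any $V$, let
$H[U|V]=\mathbb E[-\log_2\Pr(U|V)]$. This equals the supremum of $H[f(U)|V]$
over finite-valued functions $f$, and that supremum defines
$H[U|V]\in[0,\infty]$ for arbitrary $U$. Three elementary rules suffice for the
proof; cf.\ Ref.~\cite{CT}.

\emph{Coarsening.} If $U\preceq U'$, then $H[U|V]\le H[U'|V]$, since every
function of $U$ is a function of $U'$.

\emph{Screening.} If $W\preceq V$ and the conditional law of $U$ given $V$ is a
function of $W$, then $H[U|W]=H[U|V]$. Indeed, by the tower rule, that law is
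also the conditional law of $U$ given $W$.

\emph{Gibbs's inequality.} If $W\preceq V$ and $U$ is finite-valued, then
\begin{equation}
H[U|W]-H[U|V]
=\mathbb E\sum_u\Pr(u|V)\log_2\frac{\Pr(u|V)}{\Pr(u|W)}\;\ge\;0 .
\label{gibbs}
\end{equation}
The sum is a relative entropy, so equality holds exactly when
$\Pr(u|V)=\Pr(u|W)$ for every $u$.

\section{Causal States and Their Rivals}

A \emph{rival} is any sequence of states $\RS_t=\eta(\Past_t)$ obtained from a
fixed function $\eta$ of the past. Its range may be uncountable. It need not be
Markovian, and its next state need not be determined by its current state and
the next symbol.

The \emph{causal state} $\CS_t=\epsilon(\Past_t)$ is the list of forecasts
\begin{equation}
\CS_t(w)=\Pr\bigl(\Fut_t^L=w\mid\Past_t\bigr),
\qquad w\in\mathcal A^L,\ L\ge1 .
\label{causal}
\end{equation}
By stationarity, one function $\epsilon$ serves for all $t$. Word probabilities
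determine the law of the entire future, so these lists simply label the
equivalence classes of histories used in Ref.~\cite{CS}. The \emph{statistical
complexity} is $C_\mu=H[\CS_0]$.

As in Ref.~\cite{SC}, a rival is \emph{prescient} if
\begin{equation}
H[\Fut_0^L|\RS_0]=H[\Fut_0^L|\CS_0]\qquad\text{for every }L\ge1 .
\label{prescient}
\end{equation}

\section{Depth and Dive}
\label{sec:depth}

For $0\le k\le\infty$, let $\RS_{-k:0}$ be the block
$(\RS_{-k},\dots,\RS_{-1})$. It is empty when $k=0$ and comprises all earlier
states when $k=\infty$. Put
\begin{equation}
h_k(\RS)=H[\RS_0|\RS_{-k:0}],\qquad
v(\RS)=\lim_{k\to\infty}h_k(\RS).
\end{equation}
The limit exists in $[0,\infty]$ because $h_k$ is nonincreasing. Thus $h_0$ is
the entropy of a state, $h_1$ is the entropy of a transition, and the
\emph{dive} $v$ is the forward entropy rate of the state sequence.

To connect this with thermodynamic depth, recall that the latter is
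$\mathcal D_L(\RS)=H[\RS_{-L+1:0}|\RS_0]$. If $H[\RS_0]<\infty$, the chain rule
and stationarity give
\begin{equation}
\mathcal D_L=h_1+\cdots+h_{L-1},\qquad
v=\lim_{L\to\infty}\frac1L\,H[\RS_{-L:0}] .
\label{depth}
\end{equation}
So $v$ is the growth rate of the depth, as in Ref.~\cite{CS}. The first
identity holds for every countable state set, even one of infinite
entropy.\footnote{For $k\ge1$ the chain rule gives
$\mathcal D_{k+1}=\mathcal D_k+H[\RS_{-k}|\RS_{-k+1},\dots,\RS_0]$. Let
$\alpha,\beta,\gamma$ be the negative log-probabilities of the realized state
blocks on the time intervals $[-k,-1]$, $[-k+1,0]$, $[-k,0]$. Then
$\alpha,\beta\le\gamma<\infty$, and the last entropy is
$\mathbb E[\gamma-\beta]=\int_0^\infty[\Pr(\gamma>u)-\Pr(\beta>u)]\,du$.
Since $\alpha$ and $\beta$ have the same law, this equals
$\mathbb E[\gamma-\alpha]=h_k$.}

\section{Three Snags}
\label{sec:snags}

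The following examples are not used in the proof. They show what has to be
proved, and which readings of the theorem are false.

First, \emph{a transition entropy need not be a dive.} For fair coin tosses
every rival is prescient. The rival $\RS_t=(X_{t-3},X_{t-1})$ has $h_1=2$ bits,
but $h_k=1$ bit for all $k\ge2$. A lower bound on $h_1(\RS)$, which is where the
calculation in Ref.~\cite{CS} ends, is therefore not yet a lower bound on
$v(\RS)$.

Second, \emph{prescience cannot be measured per symbol.} Reference~\cite{CS}
expresses it as equality of the entropies of the infinite future, and uses it
in the form (\ref{prescient}). By the chain rule and Gibbs's inequality, the
gap between the two sides of Eq.~(\ref{prescient}) is nonnegative and
nondecreasing in $L$. So Eq.~(\ref{prescient}) says precisely that the gap
vanishes as $L\to\infty$, and the two formulations agree when the entropies are
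finite. When they are infinite, a footnote in Ref.~\cite{CS} suggests comparing
entropies per symbol, but that is too weak. Take the binary Markov chain that
changes symbol with probability $1/4$. Its causal state records the last
symbol, so $C_\mu=1$ and $v(\CS)\approx0.811$. The one-state rival achieves the
same limiting entropy per future symbol, with zero entropy and zero dive.

Third, \emph{for uncountable state sets the rate must be read forward in time.}
For the same chain, $\RS_t=\Past_t$ is prescient. Each state determines all of
its predecessors, so $\mathcal D_L(\RS)=0$ for every $L$, although
$v(\RS)=v(\CS)>0$. Thus the causal states need not minimize the
backward-looking $\mathcal D_L$, or its growth rate, among uncountable rivals.

\section{The Three Optimalities}
\label{sec:proof}

\noindent\textbf{Theorem.} \emph{Let $\RS$ be any rival for a stationary process
over a finite alphabet. Then}
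\begin{itemize}
\item[(i)] $H[\Fut_0^L|\RS_0]\ge H[\Fut_0^L|\CS_0]$ \emph{for every} $L\ge1$.
\end{itemize}
\emph{If $\RS$ is prescient, then also}
\begin{itemize}
\item[(ii)] $H[\RS_0]\ge C_\mu$;
\item[(iii)] $h_k(\RS)\ge h_k(\CS)$ \emph{for every $0\le k\le\infty$. In
particular,} $H[\RS_1|\RS_0]\ge H[\CS_1|\CS_0]$ \emph{and} $v(\RS)\ge v(\CS)$.
\end{itemize}

\subsection{No Rival Out-Predicts the Causal States}

By Eq.~(\ref{causal}), the law of $\Fut_0^L$ given $\Past_0$ is read off from
$\CS_0$. Gibbs's inequality and screening therefore give
\begin{equation}
H[\Fut_0^L|\RS_0]\;\ge\;H[\Fut_0^L|\Past_0]\;=\;H[\Fut_0^L|\CS_0].
\label{one}
\end{equation}
This is (i). Its infinite-future forms follow on letting $L\to\infty$, with or
without dividing by $L$.

\subsection{A Rival That Ties Remembers at Least as Much}

From now on let $\RS$ be prescient. Then Gibbs's inequality in
Eq.~(\ref{one}) is an equality for each $L$, which means that
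$\CS_0(w)=\Pr(\Fut_0^L=w|\RS_0)$ for each $w\in\mathcal A^L$. There are only
countably many words, so $\CS_0$ is a function of $\RS_0$. By stationarity,
\begin{equation}
\CS_t\preceq\RS_t\qquad\text{for all }t .
\label{refine}
\end{equation}
Coarsening now gives (ii).

\subsection{A Rival That Ties Dives at Least as Fast}

Given $\Past_{-1}$, the symbol $X_{-1}$ equals $a$ with probability
$\CS_{-1}(a)$. When it does, that probability is almost surely positive, and
Bayes's rule gives
\begin{equation}
\CS_0(w)=\CS_{-1}(aw)\big/\CS_{-1}(a)\qquad\text{for every word }w .
\label{bayes}
\end{equation}
Hence the law of $\CS_0$ given $\Past_{-1}$ is a function of $\CS_{-1}$. By
screening, $H[\CS_0|W]$ has the same value for every $W$ with
$\CS_{-1}\preceq W\preceq\Past_{-1}$. For $1\le k\le\infty$, the block
$\CS_{-k:0}$ is such a $W$, and by Eq.~(\ref{refine}) so is $\RS_{-k:0}$. For
$k=0$ both blocks are empty. In every case, coarsening $\RS_0$ to $\CS_0$ yields
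\begin{equation}
H[\RS_0|\RS_{-k:0}]\;\ge\;H[\CS_0|\RS_{-k:0}]\;=\;H[\CS_0|\CS_{-k:0}] .
\label{main}
\end{equation}
This is (iii), and the proof is complete.\hfill$\square$

\section{Conclusion}

A prescient rival determines the causal state, yet its history reveals nothing
about the next causal state that the current one does not. Equation~(\ref{main})
is these two facts set side by side. The proof uses no chain rule for entropy
and subtracts no state entropies, so infinite values need no separate treatment.

Two consequences come at no extra cost. For any prescient rival with countably
many states, summing (iii) in Eq.~(\ref{depth}) gives
$\mathcal D_L(\RS)\ge\mathcal D_L(\CS)$. Among such rivals, then, the causal
states minimize the depth itself at every length. Also, for any prescient rival,
Eq.~(\ref{refine}) and coarsening give $H[\RS_{-L:0}]\ge H[\CS_{-L:0}]$. A reader
who wants only the dive, and only for rivals of finite entropy, can divide this
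by $L$ and skip the last subsection. That case is the familiar fact that
merging states cannot raise an entropy rate, and it requires nothing about how
causal states are updated.

\end{document}
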